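# Multi-Player Bayesian Learning with Patient Firms: An Anti-Folk Theorem in Pure Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Cournot firms that have no capacity constraints, do not observe each other's outputs, and learn a fixed demand intercept from prices with normal noise. We study pure-strategy equilibria, exact or with a vanishing gain from deviation, as the firms become patient. Suppose that the prior has finite variance and a smooth positive density on an interval that is unbounded above. It may be arbitrarily concentrated. If marginal cost is constant, and inverse demand is either linear or Lipschitz and bounded below, then every such equilibrium converges to perfect competition. With linear demand and quadratic cost, the highest limit profit is that of the linear supply function equilibrium, which is below the Cournot profit. It is attained by myopic Bayesian firms that share a particular degree of overconfidence about the slope of demand. For linear demand and constant marginal cost, we also find the highest limit profit when the state is bounded above, and we show by example that private randomization can restore collusion.

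**JEL Codes:** C73, D43, D83, L13

**Keywords:** learning, anti-folk theorem, signal jamming, overconfidence, supply function equilibrium

## 1 Introduction

Firms seldom know their demand curve, and yet oligopoly is mostly studied under complete information. The usual defense, discussed by Aghion, Bolton, Harris, and Jullien (1991), is that a fixed parameter is eventually learned. Murooka and Yamamoto (2021) examine this defense for players with misspecified models. One of their findings is that a myopic, overconfident Cournot firm can raise its long-run profit even when the rival is unaware of the bias. The firm produces more, the rival takes the low prices for weak demand, and the rival produces less.

This finding raises a more basic question. Whatever a biased firm does unnoticed can be copied by an unbiased firm. So the steady state in which myopic firms learn the truth and play Cournot is vulnerable to any firm that cares about the long run. Which outcomes are not vulnerable? And which biases pass the market test, in the sense that no firm would earn more by behaving in any other way?

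One would expect the answer to be a folk theorem. With known demand, patient firms can sustain the monopoly outcome. With unknown demand and pure strategies, they commonly learn the state, and the time spent learning carries no weight in the limit. We show that this expectation is wrong.

Formally, $n\ge2$ firms choose hidden outputs in $[0,\infty)$. The price depends on the difference between a fixed state $\theta$ and total output, plus normal noise. The prior has finite variance and a smooth positive density on an interval. We consider sequences of pure strategy profiles along which the firms become patient and the gain from deviating vanishes. Strategies need not be symmetric or Markov, and they may use public randomization. We obtain three results.

First, suppose that marginal cost is constant, that inverse demand is either linear or Lipschitz and bounded below, and that the state has no upper bound. Then *every* such sequence converges to perfect competition (Proposition 1). This is so with only two firms, and for a normal prior with arbitrarily small variance. Patient firms thus lose even the Cournot profit that myopic firms would earn.

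Second, with linear demand we find the highest limit profit exactly in two other cases. With quadratic cost and no upper bound on the state, it is the profit of the linear supply function equilibrium of Klemperer and Meyer (1989), although no firm can commit to a supply function (Proposition 2). With constant marginal cost and a highest state, it is given by a solution of their differential equation (Proposition 3). For three firms, that profit is below the Cournot profit in every positive state below $8/9$ of the highest one.

Third, the bound for quadratic cost is attained by the myopic, overconfident firms of Murooka and Yamamoto (2021). Exactly one common belief about the slope of demand passes the market test, and it is not the correct belief (Proposition 5).

To see the source of these results, note that a firm which adds $d$ units in every period makes state $\theta+d$ look like state $\theta$. To deter this, its profit must rise with the state at least at the rate of the price-cost margin. Every firm must receive this rent, and the market is too small to pay all of them.

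The difficulty is that equilibrium under a single prior does not impose this constraint state by state. By the time a firm knows the state, its rivals know it too. The cartel can also provide incentives cheaply by conditioning on rare prices, as in Mirrlees (1999). We show that a single burst of output can offset all the evidence accumulated so far. Deterring this burst in period $t$, without paying the full rent, uses up an amount of slack of order at least $1/(t\log t)$ along some histories. These amounts have an infinite sum. The resulting bound holds in a general class of games (Proposition 6).

Our results have three limitations. They are limit results, and we give no rate of convergence. The upper bounds cover exact equilibria, but under discounting the profiles that attain them are only shown to have vanishing gains from deviation. Finally, the restriction to pure strategies cannot be dropped, because private randomization can restore collusion (Proposition 4).

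Section 2 describes the model. Section 3 characterizes equilibrium profits, and Section 4 identifies the surviving bias. Section 5 presents the general theorem, and Section 6 discusses earlier work. All proofs are in the Appendix.

## 2 Setup

A market is served by $n\ge2$ firms in periods $t=0,1,2,\dots$. An unobserved state $\theta$ is drawn once from an interval $\Theta=(\underline\theta,\overline\theta)$ with $\overline\theta>0$. Either end may be infinite. The prior has finite variance and a density $f$ that is positive and continuously differentiable on $\Theta$. We write $\theta^+=\max\{\theta,0\}$.

In each period, firm $i$ privately chooses an output $x_i\in[0,\infty)$. Let $X=\sum_i x_i$. The firms then observe the price $p_t=P(y_t)$, where
$$y_t=\theta-X_t+\varepsilon_t \tag{1}$$
and the $\varepsilon_t$ are independent standard normal variables. The price is measured net of the marginal cost of the first unit, and firm $i$ earns $p_tx_i-\kappa x_i^2/2$. Let $\pi(q)=E[P(q+\varepsilon)]$. The expected stage profit is
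$$U_i(x,\theta)=x_i\pi(\theta-X)-\kappa x_i^2/2,$$
and $\bar U$ denotes the average of $U_i$ over firms. We allow two specifications:

- *Linear demand:* $P(y)=y$ and $\kappa\ge0$.
- *Nonlinear demand:* $\kappa=0$, and $P$ is strictly increasing, bounded below, and Lipschitz with constant one, with $\pi(0)=0$.

The unit variance, the unit Lipschitz constant, and the location of the zero of $\pi$ are normalizations. In both cases,
$$q\pi(q)\ge\pi(q)^2\quad\text{and}\quad U_i(x,\theta)\le(\theta^+)^2/4. \tag{2}$$

Each period begins with an independent public random draw. A *pure strategy* makes a firm's output a measurable function of what it has observed. Firms evaluate outcomes by $E[\sum_tw_tU_i(x_t,\theta)]$, where the weights $w_t\ge0$ sum to one. The leading case is discounting, $w_t=(1-\delta)\delta^t$.

**Definition 1.** A *patient equilibrium* is a sequence of weights $w^k$ and strategy profiles, $k=1,2,\dots$, such that (i) $w^k_t\to0$ for each $t$, and (ii) no firm can gain more than $\omega_k$ by deviating from the $k$th profile, where $\omega_k\to0$. It is *pure* if all the profiles are pure.

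Any sequence of pure Nash equilibria with $\delta\to1$ is an example, and so is any sequence of pure Markov perfect equilibria. Long finite horizons are covered as well.

Let $V^k=\sum_tw_t^k\bar U(x_t,\theta)$ be the profit per firm under the $k$th profile. A random variable $V$ is a *limit payoff* if, along a subsequence, $E[YV^k]\to E[YV]$ for every bounded random variable $Y$. Lemma 1 shows that every subsequence of a pure patient equilibrium has a limit payoff. So a bound $V\le v(\theta)$ on all limit payoffs bounds the limiting expected profit, both ex ante and conditional on any set of states of positive probability.

## 3 Patient Equilibrium

### 3.1 Constant Marginal Cost

When $\kappa=0$, the competitive total output is $\theta^+$. With linear demand and a known state $\theta>0$, each firm earns $\theta^2/(n+1)^2$ in the Cournot equilibrium and $\theta^2/(4n)$ in a cartel.

**Proposition 1** (Competitive Limit). *Suppose that $\kappa=0$ and $\overline\theta=\infty$. In every pure patient equilibrium, each firm's expected payoff converges to zero, and for every $\eta>0$,*
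$$\lim_{k\to\infty}\sum_tw_t^k\Pr\big(|X_t-\theta^+|>\eta\big)=0 .$$
*A pure patient equilibrium with discounting exists.*

So the limit outcome is unique, and it is the efficient one. To interpret the result, let $M_i(x,\theta)=\pi(\theta-X)-\kappa x_i$ be firm $i$'s margin. Then
$$U_i(x_i+d,x_{-i},\theta+d)=U_i(x,\theta)+dM_i(x,\theta)-\kappa d^2/2. \tag{3}$$
The rivals cannot tell the two situations in (3) apart. Suppose for a moment that this deviation had to be deterred in each state separately. With linear demand, the profit per firm $v(\theta)$ and the average price $p(\theta)$ would satisfy
$$v'(\theta)\ge p(\theta)\quad\text{and}\quad nv(\theta)\le p(\theta)\big(\theta-p(\theta)\big). \tag{4}$$
Then $v'\ge nv/\theta$. For $n\ge3$, a positive profit in one state would force profits above the cartel level in high states. For $n=2$, the term $-p^2$ leads to the same conclusion more slowly.

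This calculation is only a heuristic, because the firms do not know the state when the game begins. Section 5 derives the constraints that equilibrium does impose.

### 3.2 Increasing Marginal Cost

Let demand be linear and $\kappa>0$. Let $a^*\in(0,1)$ be the unique positive solution of
$$a=\frac{1}{1+(n-1)/(a+\kappa)},\qquad\text{equivalently}\qquad a^2+(\kappa+n-2)a=\kappa, \tag{5}$$
and define
$$x^*(\theta)=\frac{\theta^+}{n+a^*+\kappa},\qquad v^*(\theta)=\Big(a^*+\frac\kappa2\Big)x^*(\theta)^2 . \tag{6}$$
These are the output and the profit when each firm offers the supply function $p^+/(a^*+\kappa)$, as in the linear equilibrium of Klemperer and Meyer (1989). Setting $a^*=1$ in (6) would give the Cournot outcome. Since $a^*<1$, the profit $v^*(\theta)$ is strictly below the Cournot profit for all $\theta>0$.

**Proposition 2** (Highest Profit under Quadratic Cost). *Suppose that demand is linear, $\kappa>0$, and $\overline\theta=\infty$. Every limit payoff of a pure patient equilibrium satisfies $V\le v^*(\theta)$ almost surely. Some pure patient equilibrium with discounting attains $v^*(\theta)$.*

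Intuitively, a firm that infers demand from prices ends up supplying a quantity that depends on the price. A patient rival treats this relation as a supply function.

### 3.3 Bounded State Space

The folk theorem also fails when there is a highest state. Let demand be linear, $\kappa=0$, and $\overline\theta<\infty$. For $\theta\in[0,\overline\theta]$, define $p(\theta)=u\overline\theta/2$, where $u\in[0,1]$ solves
$$\frac{\theta}{\overline\theta}=\begin{cases}u(1-\log u)&\text{if }n=2,\\[4pt] \dfrac{(n-1)u^{1/(n-1)}-u}{n-2}&\text{if }n\ge3.\end{cases} \tag{7}$$
Let $v^\circ(\theta)=p(\theta)(\theta-p(\theta))/n$, with $v^\circ(\theta)=0$ for $\theta<0$. This pair satisfies (4) with equality and reaches the cartel outcome at $\overline\theta$.

**Proposition 3** (Highest Profit under a Bounded State). *Suppose that demand is linear, $\kappa=0$, and $\overline\theta<\infty$. Every limit payoff of a pure patient equilibrium satisfies $V\le v^\circ(\theta)$ almost surely. Some pure patient equilibrium with discounting attains $v^\circ(\theta)$.*

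The bound depends on the prior only through $\overline\theta$, and it converges to zero as $\overline\theta\to\infty$. It is below the Cournot profit when $0<p(\theta)<\theta/(n+1)$. For two firms, this holds in all positive states with $\theta/\overline\theta<3/(2\sqrt e)\approx0.91$. For three firms the threshold is $8/9$.

### 3.4 Known States and Private Randomization

The next proposition shows that the conclusion of Proposition 1 needs both uncertainty and pure strategies. Part (i) is a familiar consequence of the review strategies of Radner (1986), and we include it as a benchmark.

**Proposition 4** (When Collusion Is Possible). *Suppose that demand is linear and $\kappa=0$.*

*(i) If $\theta>0$ is known, some pure patient equilibrium with discounting gives each firm $\theta^2/(4n)$ in the limit.*

*(ii) Fix $\mu>0$ and $\eta>0$, and let $\theta\sim N(\mu,\sigma^2)$. If $\sigma$ is small enough, some patient equilibrium with discounting and private randomization gives each firm a limiting expected payoff of at least $\mu^2/(4n)-\eta$.*

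In part (ii), the firms first hide the state from each other with large random outputs. They then disclose their total past output all at once through the price. A firm can still distort the resulting estimate, but it must do so before it learns the state. With pure strategies, information cannot be held back in this way.

## 4 Surviving Misspecification

Now we ask which bias passes the market test. Let demand be linear and $\kappa>0$. A firm of *type* $a>0$ believes that the price is $\theta-aX+\varepsilon$, has a normal prior, and thinks that this model is common knowledge. It myopically plays the symmetric Cournot equilibrium of its model. Its output and posterior mean follow
$$x_t=\frac{\mu_t^+}{(n+1)a+\kappa},\qquad \mu_{t+1}=\mu_t+g_t\,(p_t+anx_t-\mu_t). \tag{8}$$
If the firm regards the state as fixed and has prior precision $h$, then $g_t=1/(h+t+1)$. A constant gain $g_t=g\in(0,1)$ describes a Bayesian firm that regards the state as a random walk.

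With a fixed state, this is the Cournot example with a misperceived slope in Murooka and Yamamoto (2021), under their two-sided double misspecification. Type $a=1$ is correct about the slope, and $a<1$ is overconfident.

**Proposition 5** (Surviving Bias). *Suppose that demand is linear, $\kappa>0$, and all firms have the same type $a$, initial mean, and gains.*

*(i) If $a=a^*$ and $g_t=\sqrt{1-\delta}$, then as $\delta\to1$ these profiles form a pure patient equilibrium with limit payoff $v^*(\theta)$.*

*(ii) Let $a=a^*$ and $g_t=1/(h+t+1)$, with $h$ large enough. In every state $\theta$, the time average of each firm's expected profit converges to $v^*(\theta)$, and no deviation gives this average a higher limit inferior.*

*(iii) Let $a\ne a^*$ and $g_t=1/(h+t+1)$. In every state $\theta>0$, a firm can strictly raise its limiting average profit by producing a suitable constant output.*

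To understand (5), note that in the long run each rival of type $a$ supplies $p/(a+\kappa)$. A permanent extra unit therefore lowers the price by the right-hand side of (5). The surviving model is wrong about the demand curve, but it is right about the residual demand that a firm faces once its rivals have updated.

Proposition 2 applies to pure strategies however they are generated, including by higher-order misspecification. So when $\overline\theta=\infty$, no other pattern of biases that forms a pure patient equilibrium is more profitable for the industry than type $a^*$.

## 5 Theorem for General Games

### 5.1 General Setup

Keep the prior and the action sets of Section 2, and let the players observe the signal (1). Let the expected payoffs $U_i(x,\theta)$ be any continuous functions that satisfy the following assumption. Bars denote averages over players.

**Assumption 1.** There are a constant $C_0\ge1$ and continuous functions $M_i(x,\theta)$ and $N(x)\ge0$ such that, with $B(\theta)=C_0(1+\theta^2)$, the following hold for all $x$, $\theta\in\mathbb R$, and $d\in[0,1]$:

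(i) $U_i\le B$, and $U_i(x,\theta)=0$ if $x_i=0$.

(ii) $U_i(x_i+d,x_{-i},\theta+d)\ge U_i(x,\theta)+dM_i(x,\theta)-C_0d^2$.

(iii) $N\le C_0(B-\bar U)$ and $|\bar U|+\bar M^2\le C_0(N+B)$.

(iv) $U_i(x_i+d,x_{-i},\theta)\ge U_i(x,\theta)-dC_0(N+B)$.

Part (i) gives each player a safe action, and part (ii) generalizes (3). The other two parts are growth conditions.

**Example 1.** (Cournot competition) Parts (i) and (ii) follow from (2) and (3). With linear demand, parts (iii) and (iv) hold for $N=X^2$, because $n\bar U\le(\theta^2-X^2)/2$ and payoffs are quadratic. With nonlinear demand they hold for $N=X$. Indeed, $\pi$ is Lipschitz, $\inf P\le\pi(\theta-X)\le|\theta|$, and $n\bar U\le X\pi(-1)$ when $X\ge\theta^++1$.

A *frontier* is a continuous function $H(\theta,m)$, concave and nondecreasing in $m$, such that $\bar U(x,\theta)\le H(\theta,\bar M(x,\theta))$ for all $x$ and $\theta$. It bounds the payoff that is feasible when the average margin is at most $m$.

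### 5.2 Limit Payoffs and Incentives

Under a pure profile, the players can compute the *residual* $z_t=y_t+X_t$ from the prescribed actions. On the path, $z_t=\theta+\varepsilon_t$ for every profile. So all profiles are defined on one probability space.

Let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$ and the public draws up to period $t$. Write $E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t$, and let
$$m_t=\frac{z_0+\dots+z_{t-1}}t,\qquad \xi_t=z_t-m_t .$$
Since $m_t\to\theta$ almost surely, the state is measurable with respect to the limit of the $\mathcal F_t$. Define the continuation sums
$$V^k_t=\sum_{s\ge t}w^k_s\bar U(x_s,\theta),\qquad M_t^k=\sum_{s\ge t}w^k_s\bar M(x_s,\theta).$$

**Lemma 1.** *Under Assumption 1, every subsequence of a pure patient equilibrium has a further subsequence along which each $V_t^k$ converges weakly in $L^1$ to some $V_t$, and each $M^k_t$ converges weakly in $L^2$ to the same $M$. There is a constant $C$ such that, for every $t$ and every frontier $H$, almost surely:*

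*(i) $V_t\le V_{t+1}$, $E_tV_t\ge0$, and $V_\infty:=\lim_tV_t\ge0$.*

*(ii) $V_t\le\sup_x\bar U(x,\theta)$, $V_t\le H(\theta,M)$, and $M^2\le C(2B-V_t)$.*

Here $V_0$ is the limit payoff. The difference $V_{t+1}-V_t$ is the payoff destroyed in period $t$. It can be positive, because actions may grow without bound as $k\to\infty$.

For a compact interval $K\subset\Theta$, let $K_\rho$ be its closed $\rho$-neighborhood. Choose $\rho>0$ so that $J:=K_{3\rho}\subset\Theta$, and let $1_J$ be the indicator of $\{\theta\in J\}$.

**Lemma 2.** *For the limits in Lemma 1 and all large $t$, almost surely on $\{m_t\in K_\rho\}$,*
$$E_t\Big[1_J\Big\{\Big(\frac{f'(\theta)}{f(\theta)}-t\xi_t\Big)V_{t+1}+M\Big\}\Big]\le Ct\,E_t\big[1_J(V_{t+1}-V_t)\big]+o(1). \tag{9}$$
*The constant $C$ does not depend on $t$, and $o(1)$ is a deterministic sequence that vanishes as $t\to\infty$.*

This inequality comes from a deviation in which a player adds $(t+1)d$ in period $t$ and $d$ thereafter. The first step lowers the public sample mean by exactly $d$, and the later steps keep it there. To deter the deviation, either the continuation payoff must covary with the surprise $\xi_t$, or some payoff must be destroyed today.

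### 5.3 The Payoff Bound

**Proposition 6** (Payoff Bound). *Suppose that Assumption 1 holds, and let $H$ be a frontier. Let $\varphi:\Theta\to[0,\infty)$ be continuously differentiable, with*
$$\varphi(\theta)\ge H(\theta,\varphi'(\theta))\quad\text{for all }\theta\in\Theta. \tag{10}$$
*Suppose also that $\varphi(\theta)\ge\sup_x\bar U(x,\theta)$ for all $\theta$ above some point of $\Theta$. Then the limits in Lemma 1 satisfy $V_\infty\le\varphi(\theta)$ almost surely. In particular, every limit payoff of a pure patient equilibrium is at most $\varphi(\theta)$.*

Condition (10) says that a payoff above $\varphi$ requires a margin above $\varphi'$. Such a payoff would have to rise faster than $\varphi$ if incentives were imposed state by state, and this is infeasible in high states. The proposition shows that the same bound holds under a single prior, whatever its shape.

## 6 Related Literature

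Esponda and Pouzo (2016) and Esponda, Pouzo, and Yamamoto (2021) describe the long-run behavior of misspecified learners. Murooka and Yamamoto (2021) extend this analysis to strategic players with model hierarchies. Their framework allows patient players, but their equilibrium characterization of steady states is for myopic ones. Murooka and Yamamoto (2025) show that an arbitrarily small bias about others can destroy correct learning. In our model the state is learned correctly, and the complete-information prediction fails nonetheless.

Kyle and Wang (1997) ask whether overconfidence survives in a duopoly where it is commonly known. He and Libgober (2020, 2025) study the evolutionary selection of models, including Cournot firms that misperceive the slope of demand. Berman and Heller (2020) study firms that gain from biased demand estimates. Equation (5) is not new. It defines the consistent conjectures of Bresnahan (1981) and the linear equilibrium of Klemperer and Meyer (1989); see Menezes and Quiggin (2023) for the link, and Dixon and Somma (2003) for an evolutionary argument. Our contribution is to show that its solution withstands all dynamic deviations and, when the state is unbounded above, bounds all pure patient equilibria.

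Our game adds an unknown parameter to the model of Green and Porter (1984). Fudenberg, Levine, and Maskin (1994) prove a folk theorem under public monitoring. Wiseman (2005) and Fudenberg and Yamamoto (2010) obtain folk theorems with finitely many unknown states, assuming observed actions or statistical distinguishability. Here a change in the state is exactly offset by a change in one action. The closest impossibility result is that of Sannikov and Skrzypacz (2007), who show that collusion fails when firms respond quickly to a continuous flow of information. We hold the information per period fixed, and profits fall below the static Nash level.

Signal jamming is studied by Riordan (1985), Mirman, Samuelson, and Urbano (1993), and Holmström (1999). Bonatti, Cisternas, and Toikka (2017) characterize linear Markov equilibria of a Cournot game with private costs. These papers do not bound the full set of history-dependent equilibria of patient firms. The rent from manipulating beliefs in Lemma 2 has counterparts in the contracting models of Prat and Jovanovic (2014), DeMarzo and Sannikov (2017), and Bhaskar and Mailath (2019).

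Several of our techniques have precedents. The proof of Proposition 6 uses a touching argument of the kind applied to stochastic target problems by Soner and Touzi (2002). Lemma 3 uses the regret calculation of Zinkevich (2003). Proposition 4(ii) combines the value of delayed information (Abreu, Milgrom, and Pearce, 1991) with that of secret randomization (Kandori and Obara, 2006; Rahman, 2014).

## A Proofs

Throughout, $C$ and $c$ are positive constants that may change from line to line. Sections A.1–A.3 use the results of Section 5, which are proved independently in Sections A.6–A.8. When bounding the payoff from a deviation, we ignore deviations that earn $-\infty$ in some period. For all others, the expectations below are finite.

We repeatedly use summation by parts in the following form. If $\Phi_t\ge0$ and $w_t/\gamma_t$ is nonnegative and nonincreasing, then for every $T$,
$$\sum_{t\le T}w_t\frac{\Phi_t-\Phi_{t+1}}{\gamma_t}\le\frac{w_0}{\gamma_0}\Phi_0 . \tag{11}$$

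### A.1 Proof of Proposition 1

It suffices to prove the two limits along a subsequence as in Lemma 1.

**Step 1: Profits.** With $q=\theta-X$, we have
$$\bar M=\pi(q),\qquad n\bar U=\theta\pi(q)-q\pi(q). \tag{12}$$
By (2), the function
$$H(\theta,m)=\frac1n\max_{m'\le m}\big\{\theta^+m'-(m'^+)^2\big\} \tag{13}$$
is a frontier. It is zero for $\theta\le0$.

Fix $u\in(0,1/4]$ and $\alpha>0$, and let $\varphi(\theta)=u(\theta^+)^2+\alpha(\theta^+)^{2+4u}$. For $\theta>0$ and $m\ge2u\theta$, we have $H(\theta,m)\le(1-2u)\theta m/2$. To check this, consider $m\le\theta/2$ and $m>\theta/2$ separately. Since $\varphi'\ge2u\theta$ and $\theta\varphi'\le(2+4u)\varphi$,
$$H(\theta,\varphi')\le(1-4u^2)\varphi\le\varphi .$$
Also $\varphi\ge\theta^2/4$ for large $\theta$, so Proposition 6 gives $V_\infty\le\varphi(\theta)$. Letting $\alpha\to0$ and then $u\to0$ gives $V_\infty\le0$. By Lemma 1(i), $V_t=0$ for all $t$.

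Thus the average expected payoff converges to zero. Each firm's payoff is at least $-\omega_k$, so each converges to zero.

**Step 2: Output.** Lemma 2 now reads $E_t[1_JM]\le o(1)$ on $\{m_t\in K_\rho\}$. Letting $t\to\infty$ gives $M\le0$ on $\{\theta\in K\}$. As $K$ is arbitrary, $M\le0$ almost surely. By (12),
$$E\Big[1_{\{\theta>0\}}\sum_tw^k_tq_t\pi(q_t)\Big]=E[\theta^+M_0^k]-nE[1_{\{\theta>0\}}V^k]\longrightarrow E[\theta^+M]\le0 .$$
The left-hand side is nonnegative, so it converges to zero. Similarly,
$$E\Big[1_{\{\theta\le0\}}\sum_tw^k_tX_t|\pi(q_t)|\Big]=-nE[1_{\{\theta\le0\}}V^k]\longrightarrow0 .$$
In both cases the summand is at least $w_t^k\eta\min\{\pi(\eta),|\pi(-\eta)|\}$ when $|X_t-\theta^+|>\eta$. This proves the second limit.

**Step 3: Existence.** Under the *competitive rule*, each firm produces $s_t$, where $s_0=0$, $s_{t+1}=(s_t+\gamma p_t)^+$, and $\gamma=\sqrt{1-\delta}$. The following lemma completes the proof.

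**Lemma 3.** *Let $\kappa=0$ and $n\gamma\le1/2$. In every state $\theta$, a firm whose rivals use the competitive rule earns at most $C(1+\theta^2)\gamma$. If it also uses the rule, it earns at least $-C(1+\theta^2)\sqrt\gamma$.*

*Proof.* Condition on $\theta$. Let $j\in\{n-1,n\}$ firms use the rule, and write $\pi_t=\pi(q_t)$ and $\Phi_t=E(\theta^+-js_t)^2/(2j)$. Projection on $[0,\infty)$ does not increase the distance to $\theta^+$, and the conditional variance of $p_t$ is at most one. Hence
$$E[(\theta^+-js_t)\pi_t]\le\frac{\Phi_t-\Phi_{t+1}}\gamma+\frac{j\gamma}2E[\pi_t^2+1]. \tag{14}$$
By (11), the first term on the right contributes at most $\gamma\theta^2$ to the discounted sum.

Consider a deviator, so that $j=n-1$. If $\theta\le0$, it earns at most zero. If $\theta>0$, its expected profit is $(\theta-js_t)\pi_t-q_t\pi_t$, and the bound follows from (2) and (14).

Now let $j=n$. If $\theta>0$, then (2) and (14) give
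$$\sum_tw_tE[\pi_t^2]\le\sum_tw_tE[q_t\pi_t]\le C(1+\theta^2)\gamma .$$
The claim follows from (12) and the Cauchy–Schwarz inequality. If $\theta\le0$, the left-hand side of (14) is the industry's loss $E[X_t|\pi_t|]$. Since $|\pi_t|\le|\theta|+X_t$, we have $\pi_t^2\le\theta^2+2X_t|\pi_t|$. So the discounted loss is at most $C(1+\theta^2)\gamma$. *Q.E.D.*

### A.2 Proof of Proposition 2

Let $\theta>0$ and $\bar x=X/n$. Then
$$\bar M=\theta-(n+\kappa)\bar x,\qquad \bar U\le\bar x\big(\theta-(n+\kappa/2)\bar x\big).$$
At $\bar x=x^*(\theta)$, the last expression equals $v^*(\theta)$, and $\bar M=a^*x^*(\theta)$. By (5), $a^*x^*(\theta)=v^{*\prime}(\theta)$. Bounding the concave quadratic by its tangent at $x^*(\theta)$ shows that
$$H(\theta,m)=v^*(\theta)+\lambda\theta^+\big(m-v^{*\prime}(\theta)\big),\qquad\lambda=\frac{n-a^*}{(n+a^*+\kappa)(n+\kappa)},$$
is a frontier. For $\theta\le0$ this uses $\bar U\le0=H$.

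Since $0<\lambda<1/2$, the function $\varphi=v^*+\alpha(\theta^+)^{1/\lambda}$ exceeds $\theta^2/4$ for large $\theta$, for any $\alpha>0$. It satisfies (10) with equality. Apply Proposition 6 and let $\alpha\to0$. The bound is attained by Proposition 5(i). *Q.E.D.*

### A.3 Proof of Proposition 3

The right-hand side of (7) increases continuously from zero to one and is at least $u$. So $p$ is continuous and increasing, with $p(\theta)\le\theta/2$. Differentiating (7) gives $(\theta-2p)p'=(n-1)p$, and hence $v^{\circ\prime}=p$ on $(0,\overline\theta)$. Thus $v^\circ$ is convex and continuously differentiable, and $v^\circ=H(\theta,v^{\circ\prime})$ for the frontier (13). For $\alpha>0$, the function $v^\circ+\alpha$ exceeds $\sup_x\bar U=\theta^2/(4n)$ near $\overline\theta$. Proposition 6 and $\alpha\to0$ give the upper bound.

To attain it, consider an *agreement* with quota $\hat x\ge0$, target price $\hat p\ge0$, and tolerance $\eta>0$. Each firm produces $\hat x$ until, for some $j$, the sum of the first $j$ prices differs from $j\hat p$ by more than $\eta j+\ell$. The firms then start the competitive rule. By the strong law of large numbers, we can choose $\ell$ so that
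$$\Pr\Big(\Big|\sum_{s<j}\varepsilon_s\Big|\le\eta j/2+\ell\ \text{ for all }j\Big)\ge1-\eta .$$

**Lemma 4.** *Let demand be linear and $\kappa=0$, and fix $\eta$. The following payoff bounds hold up to an error $o(1)(1+\theta^2)$ as $\delta\to1$, uniformly in $\hat x$, $\hat p$, and $\theta$.*

*(i) A firm whose rivals follow the agreement earns at most $\hat p\,(\theta-(n-1)\hat x-\hat p)^++\eta|\theta|$.*

*(ii) If all firms follow it, each earns between $0$ and $\hat v:=\hat x(\theta-n\hat x)$. If also $|\theta-n\hat x-\hat p|\le\eta/2$, the agreement lasts forever with probability at least $1-\eta$, and each earns within $\eta|\hat v|$ of $\hat v$.*

*Proof.* Lemma 3 covers the periods after the agreement ends, so (ii) is immediate.

For (i), let $\theta'=\theta-(n-1)\hat x$. If $\theta'\le0$, the firm earns at most zero during the agreement. Otherwise its expected profit at expected price $q$ is $\psi(q)=q(\theta'-q)$. This function is concave, and $\psi^+$ is Lipschitz with constant $\theta'\le|\theta|$. If the first $j$ tests are passed, Jensen's inequality bounds the total profit in these periods by
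$$j\psi^+(\hat p)+|\theta|\Big(\eta j+\ell+\Big|\sum_{s<j}\varepsilon_s\Big|\Big).$$
The period in which the test fails adds at most $\theta^2/4$. By Doob's inequality, $E\max_{j\le T}|\sum_{s<j}\varepsilon_s|\le2\sqrt T$. So the expected profit earned under the agreement in the first $T$ periods is at most
$$T\big(\psi^+(\hat p)+\eta|\theta|\big)+|\theta|(\ell+2\sqrt T)+\theta^2/4 .$$
Multiply by $(1-\delta)^2\delta^{T-1}$ and sum over $T\ge1$. *Q.E.D.*

Now let the firms produce nothing for $T$ periods. Let $e$ be the point of $[0,\overline\theta]$ closest to the average price in these periods. The firms then start the agreement with $\hat p=p(e)$ and $\hat x=(e-p(e))/n$.

Whatever $e$ a deviator induces, the leading term in Lemma 4(i) is
$$\big(v^\circ(e)+p(e)(\theta-e)\big)^+\le v^\circ(\theta)$$
by convexity. By (2), its gain from the first $T$ periods vanishes as $\delta\to1$.

On the path, $e\to\theta^+$ in probability as $T\to\infty$, so $\hat v\to v^\circ(\theta)$. Also $\theta-n\hat x-\hat p=\theta-e$. Let $\delta\to1$, then $T\to\infty$, then $\eta\to0$, and take a diagonal sequence. Lemma 4(ii) and dominated convergence give $EV^k\to Ev^\circ(\theta)$ and $E(V^k-v^\circ(\theta))^+\to0$. So the gain from deviating vanishes, and $V^k\to v^\circ(\theta)$ in $L^1$. *Q.E.D.*

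### A.4 Proof of Proposition 4

Part (i) follows from Lemma 4 with $\hat x=\theta/(2n)$, $\hat p=\theta/2$, and a vanishing tolerance.

For part (ii), let $\hat x=\mu/(2n)$. For a cutoff $b\ge\mu/2$, define
$$g(\theta,e)=1_{\{e\ge b\}}(e-\mu/2)(\hat x+\theta-e)^+\in[0,\theta^2/4],\qquad F(d)=E[g(\theta,\theta-d)] .$$
Then $F(d)=(\hat x+d)^+I(d)$, where $I(d)=\int_b^\infty(e-\mu/2)f(e+d)\,de$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $I$ and $F$ are log-concave. Hence $F$ is maximized at $d=0$ if
$$-\frac{I'(0)}{I(0)}=\frac{\Pr(\theta\ge b)+(b-\mu/2)f(b)}{E[(\theta-\mu/2)1_{\{\theta\ge b\}}]}=\frac{2n}\mu .$$
At $b=\mu/2$, the ratio is at most $2/\mu$. At $b=\mu-r\sigma$ with $r>0$ fixed, it diverges as $\sigma\to0$. So for small $\sigma$ the equality holds for some $b\in(\mu/2,\mu-r\sigma)$. Taking $r$ large and then $\sigma$ small ensures that $F(0)\ge\mu^2/(4n)-\eta$.

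The strategies are as follows. In periods $0,\dots,T-1$, each firm draws its outputs independently and uniformly from $[0,L]$. In period $T$, it produces the sum of its own past outputs. Let
$$e=\frac{p_0+\dots+p_{T-1}-p_T}{T-1}.$$
If $e\ge b$, the firms start the agreement with quota $\hat x$ and target $e-\mu/2$. Otherwise they start the competitive rule.

Suppose that firm $i$ deviates. Then $e=\theta-d+\zeta$, where
$$d=\frac{\sum_{t<T}x_{i,t}-x_{i,T}}{T-1},\qquad\zeta=\frac{\sum_{t<T}\varepsilon_t-\varepsilon_T}{T-1}.$$
By Lemmas 3 and 4, its payoff is at most $E[g(\theta,e)]$, up to errors that vanish as $\delta\to1$ and the tolerance goes to zero.

The variable $d$ depends only on $(p_t+x_{i,t})_{t<T}$ and on independent randomization. Given $\theta$ and the noise, the law of this vector is within total variation distance $\sum_{t<T}|\theta+\varepsilon_t|/L$ of a fixed law. So we may treat $d$ as independent of $(\theta,\zeta)$, with an error that vanishes as $L\to\infty$, uniformly over deviations. In that case $E[g(\theta,e)]=E[F(d-\zeta)]\le F(0)$.

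On the path, $d=0$, and $\zeta\to0$ in probability as $T\to\infty$. Let $\delta\to1$, then $L\to\infty$, then $T\to\infty$, and then let the tolerance vanish. By Lemmas 3 and 4(ii), the payoff converges to $F(0)$. A diagonal sequence is the required equilibrium. *Q.E.D.*

### A.5 Proof of Proposition 5

Condition on $\theta$. Let $R=(n+1)a+\kappa$, $s_t=\mu_t/R$, $\gamma_t=g_t/R$, and $s^-=\max\{-s,0\}$. By (8), a firm of type $a$ produces $s_t^+$, and
$$s_{t+1}=s_t+\gamma_t(r_t+\varepsilon_t),\qquad r_t=\theta-X_t-(a+\kappa)s_t^++Rs_t^- .$$

**Step 1: Play on the path.** With $X_t=ns_t^+$, the drift $r_t$ is a piecewise linear function of $s_t$ with strictly negative slopes. Its zero $\bar s$ satisfies $\bar s^+=\theta^+/(n+a+\kappa)$. So for small $\gamma_t$,
$$E(s_{t+1}-\bar s)^2\le(1-c\gamma_t)E(s_t-\bar s)^2+\gamma_t^2 . \tag{15}$$
With $g_t=1/(h+t+1)$, this implies $E(s_t-\bar s)^2\to0$. With $g_t=\sqrt{1-\delta}$, (11) gives $\sum_tw_tE(s_t-\bar s)^2\le C(1+\theta^2)\sqrt{1-\delta}$.

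When $a=a^*$, the stage profit differs from $v^*(\theta)$ by at most $C(|\theta||s_t-\bar s|+(s_t-\bar s)^2)$. This gives the payoffs stated in (i) and (ii).

**Step 2: Deviations when $a=a^*$.** If $\theta\le0$, no firm earns more than $0=v^*(\theta)$. So let $\theta>0$, and write
$$\nu=n-1,\qquad\beta=1/(a+\kappa),\qquad x^*=x^*(\theta),\qquad p^*=x^*/\beta .$$
Suppose that the deviator produces $x$, and drop time subscripts. Let $u=s^+-x^*$ and $y=\theta-X-p^*$. Then $x-x^*=-y-\nu u$ and $r=y-u/\beta+Rs^-$. Using $p^*-\kappa x^*=ax^*$ and $a\nu\beta=1-a$,
$$\begin{aligned}U_i-v^*&=x^*y+ax^*(x-x^*)+(x-x^*)y-\tfrac\kappa2(x-x^*)^2\\&\le\big[(1-a)x^*-\nu u\big](y-u/\beta)-y^2-\nu u^2/\beta .\end{aligned}$$

Let $\Phi(s)$ be the convex function with minimum value zero and derivative $\Phi'(s)=\nu u-(1-a)x^*-Rs^-$. This derivative is Lipschitz, and $\Phi(s_0)\le C(1+\theta^2)$. Since $u=-x^*<0$ whenever $s^->0$,
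$$\Phi'(s)r\le\big[\nu u-(1-a)x^*\big](y-u/\beta)-Rs^-y-(Rs^-)^2 .$$
Adding the two inequalities,
$$U_i-v^*+\Phi'(s)r\le-\tfrac12y^2-\nu u^2/\beta-\tfrac12(Rs^-)^2\le-cr^2 .$$
Also $E\Phi(s_{t+1})\le E\Phi(s_t)+\gamma_tE[\Phi'(s_t)r_t]+C\gamma_t^2E[r_t^2+1]$. The constants do not depend on $\theta$. So whenever $C\gamma_t\le c$,
$$E[U_i(x_t,\theta)]\le v^*(\theta)+\frac{E\Phi(s_t)-E\Phi(s_{t+1})}{\gamma_t}+C\gamma_t . \tag{16}$$

For (i), (11) and (16) bound the deviator's payoff by $v^*(\theta)+C(1+\theta^2)\sqrt{1-\delta}$.

For (ii), take $h$ so large that (16) holds for all $t$. Use weights proportional to $\gamma_t$ on $\{0,\dots,T\}$. By (11), the limit superior of the weighted profit as $T\to\infty$ is at most $v^*(\theta)$. Because the $\gamma_t$ decrease and have an infinite sum, the weighted profit is a mixture of ordinary time averages, with vanishing weight on each fixed horizon. So the limit inferior of the time averages is at most $v^*(\theta)$.

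**Step 3: Other types.** Let one firm produce a constant $x\in(0,\theta)$, and keep the notation $\beta=1/(a+\kappa)$. The argument for (15) shows that the expected price converges to $(\theta-x)/(1+\nu\beta)$. The firm's limit profit is therefore
$$\frac{x(\theta-x)}{1+\nu\beta}-\frac{\kappa x^2}2 .$$
At $x=\theta/(n+a+\kappa)$ this equals its limit profit on the path, and the derivative is $x\,[a-1/(1+\nu\beta)]$. By (5), the derivative is nonzero when $a\ne a^*$. *Q.E.D.*

### A.6 Proof of Lemma 1

Write $N_s=N(x_s)$ and $\Lambda^k=\sum_sw_s^kN_s$. A player can choose zero from any stopping time $\tau$ onward. Averaging the resulting inequalities over players gives
$$E\sum_{s\ge\tau}w^k_s\bar U(x_s,\theta)\ge-\omega_k . \tag{17}$$
By Assumption 1(iii),
$$E\sum_{s\ge\tau}w_s^kN_s\le C\big(E[B1_{\{\tau<\infty\}}]+\omega_k\big).$$
In particular, $E\Lambda^k$ is bounded.

Take an event $A$ with $\Pr(A)\le\eta^2$, and let $\tau$ be the first $s$ with $\Pr_s(A)>\eta$. Doob's inequality gives $\Pr(\tau<\infty)\le\eta$. Since $N_s$ is $\mathcal F_s$-measurable,
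$$E[1_A\Lambda^k]=E\sum_sw_s^kN_s{\Pr}_s(A)\le\eta E\Lambda^k+C\big(E[B1_{\{\tau<\infty\}}]+\omega_k\big).$$
As $B$ is integrable and $\omega_k\to0$, the sequence $\Lambda^k$ is uniformly integrable.

By Assumption 1(iii), $|V^k_t|+(M_t^k)^2\le C(\Lambda^k+B)$. So $V_t^k$ is uniformly integrable and $M_t^k$ is bounded in $L^2$. The Dunford–Pettis theorem and a diagonal argument give the subsequence. The limit of $M^k_t$ does not depend on $t$, because $E(w_s^k\bar M(x_s,\theta))^2\le Cw_s^k\to0$.

For (ii), let $W=\sum_{s\ge t}w^k_s$, which converges to one. By Jensen's inequality and Assumption 1(iii), the pair $(V^k_t/W,M^k_t/W)$ satisfies the three inequalities. The pairs that satisfy them almost surely form a closed convex subset of $L^1\times L^2$. Such a set is weakly closed.

For (i), the inequality $V_t^k-V_{t+1}^k\le w_t^kB$ gives $V_t\le V_{t+1}$. By (17), $E[1_AV^k_t]\ge-\omega_k$ for all $A\in\mathcal F_t$, so $E_tV_t\ge0$. Finally, $V_0\le V_\infty\le B$ and $E_tV_\infty\ge E_tV_t\ge0$, so martingale convergence gives $V_\infty\ge0$. *Q.E.D.*

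### A.7 Proof of Lemma 2

**Step 1: Estimates.** The likelihood of $z_0,\dots,z_{s-1}$ is proportional to $e^{-s(\theta-m_s)^2/2}$ as a function of $\theta$. Set $f=0$ outside $\Theta$. For $m\in K_{2\rho}$, $d\in[0,1]$, and large $s$,
$$\int f(\theta)e^{-s(\theta-m)^2/2}d\theta\ge\frac c{\sqrt s},\qquad\int_{|\theta-m|\ge\rho/2}f(\theta+d)B(\theta)e^{3|\theta-m|-s(\theta-m)^2/2}d\theta\le Ce^{-cs}. \tag{18}$$
The first bound holds because $f$ is bounded away from zero on $J$. The second holds because the prior has finite variance. Since $\xi_t=\theta-m_t+\varepsilon_t$, on $\{m_t\in K_\rho\}$ we have
$$E_t[Be^{3|\xi_t|}]\le C,\qquad E_t\big[Be^{3|\xi_t|}1_{\{|\theta-m_t|\ge\rho/2\}}\big]\le Ce^{-ct}. \tag{19}$$
Lemma 1 gives $|V_{t+1}|+|M|\le C(2B-V_{t+1})$ and $E_{t+1}V_{t+1}\ge0$. Hence
$$E_{t+1}\big[|V_{t+1}|+|M|\big]\le CE_{t+1}B . \tag{20}$$

Let $\tau$ be the first $s>t$ with $m_s\notin K_{2\rho}$. For $s>t$, the mean $m_s$ is a convex combination of $m_t$ and $\theta$, plus $(\varepsilon_t+\dots+\varepsilon_{s-1})/s$. The last term exceeds $\rho/2$ in absolute value with probability at most $2e^{-\rho^2s/8}$. Together with (19), this gives
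$${\Pr}_t(\tau<\infty)\le Ce^{-ct}\quad\text{on }\{m_t\in K_\rho\}. \tag{21}$$

**Step 2: The deviation.** Fix a large $t$, let $d=t^{-3}$, and take $A\in\mathcal F_t$ with $A\subset\{m_t\in K_\rho\}$. On $A$, player $i$ adds $(t+1)d$ to her prescribed action in period $t$. She adds $d$ in each period $s$ with $t<s<\tau$, and she chooses zero from $\tau$ onward. Here the prescribed actions and $\tau$ are computed from the residuals as the other players see them.

Let $E^\theta$ denote expectation when the residuals are independent $N(\theta,1)$ variables. Suppose that the true state is $\theta+d$. On $A$ and until $\tau$, the perceived residuals coincide with a sequence of independent normal variables of unit variance. Their means are $\theta+d$ before period $t$, $\theta-td$ in period $t$, and $\theta$ afterward. The density of this sequence relative to $E^\theta$ is
$$L=\exp\Big(d\sum_{s<t}(z_s-\theta)-td(z_t-\theta)-\frac{(t+t^2)d^2}2\Big)=\exp\Big(-td\,\xi_t-\frac{t(t+1)d^2}2\Big).$$
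It depends neither on $\theta$ nor on later signals.

By Assumption 1(i) and (ii), the deviator's payoff on $A$ after period $t$, averaged over $i$, is at least $I^k-Cd^2\Pr(A)$, where
$$I^k=\int f(\theta+d)\,E^\theta\Big[1_AL\sum_{t<s<\tau}w_s^k\big(\bar U+d\bar M\big)(x_s,\theta)\Big]d\theta .$$
By Assumption 1(iv), her loss in period $t$ is at most $Ctd\,w^k_tE[1_A(N_t+B)]$. Since $\Pr_t(\theta\in J)\ge1/2$ on $A$,
$$E[1_AN_t]\le2E[1_A1_JN_t]\le CE[1_A1_J(B-\bar U(x_t,\theta))].$$
Also $-w_t^k\bar U(x_t,\theta)=V^k_{t+1}-V^k_t$. The equilibrium condition therefore implies
$$\limsup_kI^k\le E[1_AV_{t+1}]+Ctd\,E[1_A1_J(V_{t+1}-V_t)]+Cd^2\Pr(A). \tag{22}$$

**Step 3: A lower bound on $I^k$.** Let $Y=1_AL1_{\{\tau>t+1\}}$. This variable is $\mathcal F_{t+1}$-measurable and does not depend on $k$. It is bounded, because $m_{t+1}=m_t+\xi_t/(t+1)$.

Consider first the part of the integral with $\theta\notin J$. We have $|\bar U+d\bar M|\le CB(\theta)(1+N_s)$. For $s>t$, the variable $1_AL1_{\{s<\tau\}}(1+N_s)$ is $\mathcal F_s$-measurable and vanishes unless $m_s\in K_{2\rho}$. Integrate over $\theta$ first and compare the two integrals in (18). This shows that the part is at most
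$$Ce^{-ct}E\Big[Y\sum_{s>t}w_s^k(1+N_s)\Big]\le Ce^{-ct}E\big[Y(2B-V^k_{t+1})\big]$$
in absolute value. As $k\to\infty$, the limit of this bound is at most $Ce^{-ct}\Pr(A)$, by $E_{t+1}V_{t+1}\ge0$ and (19).

Now consider $\theta\in J$, and let $r(\theta)=f(\theta+d)/f(\theta)$. On $J$, the ratio $r$ is bounded, and $\bar U+d\bar M\le C$ by Assumption 1(iii). Adding back the periods from $\tau$ onward, we see that this part of $I^k$ is at least
$$E\big[Y1_Jr\,(V^k_{t+1}+dM^k_{t+1})\big]-CE[1_AL1_{\{\tau<\infty\}}].$$
The first term converges by Lemma 1. Since $V_{t+1}+dM\le C$ on $J$ by Lemma 1(ii), we may then replace $Y$ by $1_AL$ at the cost of another multiple of the second term. That term is at most $Ce^{-ct}\Pr(A)$, by (19), (21), and the Cauchy–Schwarz inequality. Hence
$$\liminf_kI^k\ge E\big[1_A1_JrL\,(V_{t+1}+dM)\big]-Ce^{-ct}\Pr(A). \tag{23}$$

**Step 4: Expansion.** By (19) and $V_{t+1}\le B$, we have $E[1_AV_{t+1}]\le E[1_A1_JV_{t+1}]+Ce^{-ct}\Pr(A)$. Combine this with (22) and (23). As $A$ is arbitrary, almost surely on $\{m_t\in K_\rho\}$,
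$$E_t\big[1_J\{(rL-1)V_{t+1}+d\,rLM\}\big]\le Ctd\,E_t[1_J(V_{t+1}-V_t)]+Cd^2+Ce^{-ct}.$$
Uniformly on $J$, $r=1+df'/f+o(d)$. Also $|L-1+td\xi_t|\le Ct^2d^2e^{|\xi_t|}$, and $t^2d\to0$. So
$$\Big|\frac{rL-1}d-\Big(\frac{f'}f-t\xi_t\Big)\Big|+|rL-1|\le o(1)\,e^{|\xi_t|}.$$
Divide the previous inequality by $d$, and bound the errors with (19) and (20). This gives (9). *Q.E.D.*

### A.8 Proof of Proposition 6

**Step 1: Localization.** Let $\chi(\theta)=1/(\theta-\underline\theta)$ if $\underline\theta$ is finite, and $\chi(\theta)=e^{-\theta}$ otherwise. For $\alpha>0$, the function $\varphi+\alpha\chi$ still satisfies (10), because $\chi$ is positive and decreasing. It exceeds $B$ near $\underline\theta$. It suffices to prove the result for these functions and let $\alpha\to0$. So we may assume that $\varphi\ge\sup_x\bar U$ outside a compact interval $K\subset\Theta$. Choose $\rho$ and $J$ as in Lemma 2.

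Suppose that the result fails. Then $b:=\operatorname{ess\,sup}(V_\infty-\varphi(\theta))$ is positive and finite. Define the slack
$$\Gamma_t=b+1_J\,(\varphi(\theta)-V_t)\quad(t\le\infty),\qquad G_t=E_t\Gamma_t,\qquad D_t=G_t-G_{t+1}.$$
By Lemma 1, $\Gamma_t$ decreases to $\Gamma_\infty\ge0$. So $G_t\ge0$, $E_tD_t\ge0$, and $G_t\to\Gamma_\infty$ in $L^1$. Moreover, $\operatorname{ess\,inf}\Gamma_\infty=0$, and $\Gamma_\infty\ge b$ when $\theta\notin K$.

For large $t$, the inequality $G_t\le b/2$ implies $m_t\in K_\rho$. Indeed, it implies $\Pr_t(\theta\in K)\ge1/2$. If $m_t>\max K+\rho$, then every state in $[\max K+\rho/2,\max K+\rho]$ has a likelihood at least $e^{t\rho^2/8}$ times that of every state in $K$. This is a contradiction for large $t$. The other side is symmetric.

**Step 2: Little slack requires a high margin.** By Lemma 1, on $\{\theta\in J\}$ the triple $(\theta,M,V_\infty)$ lies in the compact set
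$$\{(\theta,m,v):\ \theta\in J,\ \ 0\le v\le\varphi(\theta)+b,\ \ v\le H(\theta,m),\ \ m^2\le2CB(\theta)\}.$$
At any point of this set with $v=\varphi(\theta)+b$, condition (10) gives $H(\theta,m)>H(\theta,\varphi'(\theta))$, so $m>\varphi'(\theta)$. By compactness, there are $c_0>0$ and $C$ such that
$$M-\varphi'(\theta)\ge2c_0-C\Gamma_\infty\quad\text{on }\{\theta\in J\}. \tag{24}$$

**Step 3: The slack must move.** Work on $\{m_t\in K_\rho\}$. The posterior density has logarithmic derivative $f'/f-t(\theta-m_t)$, and by (18) it is $o(1)$ at the ends of $J$. Integration by parts gives, for any continuously differentiable $\psi$,
$$E_t\Big[1_J\Big(\frac{f'}f-t\xi_t\Big)\psi(\theta)\Big]=-E_t[1_J\psi'(\theta)]+o(1). \tag{25}$$
Taking $\psi=1$ and using (19) shows that $|tE_t\xi_t|\le C$. Now take $\psi=\varphi+b$ and subtract (9). This yields
$$E_t\Big[1_J\Big(\frac{f'}f-t\xi_t\Big)\Gamma_{t+1}\Big]+C_1tE_tD_t\ \ge\ E_t[1_J(M-\varphi')]-o(1),$$
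where $C_1$ is the constant in (9).

By (24), the right-hand side is at least $2c_0-CG_t-o(1)$. On the left, the term with $f'/f$ is at most $CG_t$ in absolute value. Since $\Gamma_{t+1}=b$ outside $J$, (19) gives
$$-tE_t[1_J\xi_t\Gamma_{t+1}]=-tE_t[\xi_tG_{t+1}]+o(1)=tE_t[\xi_tD_t]-G_t\,tE_t\xi_t+o(1).$$
Hence $tE_t[(\xi_t+C_1)D_t]\ge2c_0-CG_t-o(1)$. Choose $\eta\in(0,b/2]$ small enough. Then for all large $t$,
$$E_t[(\xi_t+C_1)D_t]\ge\frac{c_0}t\quad\text{on }\{G_t\le\eta\}. \tag{26}$$

**Step 4: The slack runs out.** Let $\Delta_t=c_0/(4t\log t)$. We claim that for all large $t$,
$${\Pr}_t(D_t>\Delta_t)>0\quad\text{almost surely on }\{G_t\le\eta\}. \tag{27}$$
Consider the part of $\{G_t\le\eta\}$ on which this conditional probability is zero. There, $E_tD_t\ge0$ implies $E_t|D_t|\le2E_tD_t^+\le2\Delta_t$. Also $|D_t|\le\eta+G_{t+1}\le CE_{t+1}B$ by (20). Split the expectation in (26) according to whether $|\xi_t|\le\log t$, and use (19) for the tail. This gives
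$$E_t[(\xi_t+C_1)D_t]\le2\Delta_t(\log t+C_1)+Ct^{-2}<\frac{c_0}t$$
for large $t$. By (26), that part has probability zero, which proves (27).

Since $G_t\to\Gamma_\infty$ in $L^1$ and $\operatorname{ess\,inf}\Gamma_\infty=0$, we can take a large $t_0$ with $\Pr(G_{t_0}\le\eta)>0$. By (27) and induction,
$$\Pr\Big(G_t\le\eta-\sum_{s=t_0}^{t-1}\Delta_s\Big)>0\quad\text{for all }t>t_0 .$$
But $\sum_s\Delta_s=\infty$, and $G_t\ge0$ almost surely. This is a contradiction. *Q.E.D.*
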